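# The Optimal Residual Rate log²(N)/N for Monotone Inclusions with Bounded-Variance Noise, with Applications to Traffic Network Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines, up to absolute constants, the dimension-free oracle complexity of computing a point with small residual for a stochastic monotone inclusion. One operator is maximal monotone. The other is monotone, $\mathcal L$-Lipschitz continuous, and observed through unbiased estimates of variance at most $d>0$. If a solution lies within distance $D$ of the starting point and $\Lambda=\mathcal LD/\varepsilon$ exceeds an absolute constant, then a root-mean-square residual $\varepsilon$ costs $\Theta(\Lambda+d\varepsilon^{-2}\log^2\Lambda)$ estimates. For gradients of smooth convex functions the cost is $\Theta(\sqrt\Lambda+d\varepsilon^{-2}\log^2\Lambda)$, which closes the logarithmic gap left by Foster et al. (2019). The main contribution is the lower bound, which holds for all randomized methods in sufficiently high dimension. For monotone inclusions it is attained by a restarted reflected splitting method. We apply both bounds to traffic equilibria.

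**Keywords** Monotone inclusion · Stochastic optimization · Reflected splitting · Oracle complexity · Traffic flow network

**Mathematics Subject Classification** 47H05 · 90C15 · 90C25 · 90C33 · 90C60

## 1 Introduction

Let $\mathcal V$ be a real separable Hilbert space, let $\mathcal J:\mathcal V\to2^{\mathcal V}$ be maximal monotone, and let $\mathcal K:\mathcal V\to\mathcal V$ be monotone and $\mathcal L$-Lipschitz continuous. We study the problem

$$\text{find } e\in\mathcal V\text{ such that } 0\in(\mathcal J+\mathcal K)e, \tag{1}$$

when $\mathcal K$ is available only through unbiased estimates of variance at most $d$. The quality of a point $y$ is measured by its residual

$$r(y)=\operatorname{dist}\big(0,(\mathcal J+\mathcal K)y\big).$$

In unconstrained minimization, $r(y)$ is the norm of the gradient. In a traffic network, it is the size of the smallest change in route costs that makes $y$ an exact equilibrium. If $\mathcal J+\mathcal K$ is $\mu$-strongly monotone, then $\|y-e\|\le r(y)/\mu$, whether or not $\mu$ is known.

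Tseng's method [21] solves the deterministic problem with two evaluations of $\mathcal K$ per iteration. One evaluation suffices for the forward-reflected-backward method [17],

$$m_{i+1}=(I+\sigma\mathcal J)^{-1}(m_i-2\sigma\mathcal Km_i+\sigma\mathcal Km_{i-1}),$$

and for the reflected-forward-backward method [5, 16],

$$m_{i+1}=(I+\sigma\mathcal J)^{-1}\big(m_i-\sigma\mathcal K(2m_i-m_{i-1})\big).$$

Izuchukwu, Alakoya, Moutari and Zeng [11] added inertia and sampling to the latter scheme. For strongly monotone $\mathcal J$ they state the rate $\mathbb E\|m_i-e\|^2=\mathcal O(\log(i)/i)$, with step sizes that depend on $\mathcal L$ alone (see Remark 4.1 for a necessary restriction). For merely monotone problems they assume summable variances and give no rate. This raises three questions. What is the best guarantee that involves no modulus? Does it have to contain a logarithm? Can inertia, or any other device, improve it?

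For the residual, the answer is known up to logarithmic factors. Let $D$ bound the distance to a solution and put $\Lambda=\mathcal LD/\varepsilon$. Allen-Zhu [1] introduced recursive regularization for smooth convex minimization. Foster et al. [7] accelerated it, and proved that the noise term in the complexity lies between

$$d\varepsilon^{-2}\log\Lambda\qquad\text{and}\qquad d\varepsilon^{-2}\log^3\Lambda .$$

Their lower bound comes from noisy binary search. Chen and Luo [6] obtained corresponding bounds for saddle-point problems, and Ji, Lan and Zhu [12] study residuals of stochastic variational inequalities. Lee and Kim [15] remove the logarithms when a sample can be evaluated at two points and the noise is Lipschitz continuous. They also propose a recentered regularized extragradient method. Under bounded variance alone, we know of no earlier lower bound with more than one logarithm.

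We prove that the correct power is two. For $d>0$, large $\Lambda$ and unrestricted dimension, the number of estimates needed for $\mathbb E\,r(y)^2\le\varepsilon^2$ is of order

$$\Lambda+\frac d{\varepsilon^2}\log^2\Lambda\quad\text{for (1)},\qquad\qquad \sqrt\Lambda+\frac d{\varepsilon^2}\log^2\Lambda\quad\text{for smooth convex minimization}.$$

For fixed $\mathcal L,D,d$, the optimal mean-square residual after $N$ estimates is therefore of order $d\log^2(N)/N$. Inertia improves the first term for gradient problems, but no method improves the order of the second.

The central step is a convex function that uses only $\mathcal O(M)$ length scales, yet keeps its gradient large until $M^2$ coordinates have been discovered, one at a time. Each new coordinate enters the gradient with bounded size, so noise can conceal it. The function is built from dyadic windows and is analyzed with the Hardy–Littlewood maximal inequality.

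## 2 Preliminaries

We write $\operatorname{Res}^{\mathcal J}_\sigma=(I+\sigma\mathcal J)^{-1}$ for $\sigma>0$. This map is single-valued, nonexpansive and defined on all of $\mathcal V$. The sum $\mathcal J+\mathcal K$ is also maximal monotone [3]. The notation $a\asymp b$ means that $a/b$ lies between two positive absolute constants. We often use the identity

$$2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2 . \tag{2}$$

A *method with $N$ calls* chooses query points $n_1,\dots,n_N\in\mathcal V$, receives replies $q_1,\dots,q_N$, and returns a point $y$. Each query, and the output, is a measurable function of the earlier replies and an independent random seed. The method may know $\mathcal J$, $\mathcal L$, $D$ and $d$, and its computations are unrestricted. We denote by $\mathcal F_i$ the σ-algebra generated by the seed and $q_1,\dots,q_{i-1}$.

**Lemma 2.1** (Hardy–Littlewood) *For a nonnegative $g\in\ell^2(\mathbb Z)$, let $g^*(s)$ be the supremum of the averages of $g$ over finite integer intervals containing $s$. Then $\|g^*\|\le3\|g\|$.*

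*Proof* Each of the two one-sided maximal operators has norm at most $2$ on $L^2(\mathbb R)$ [10]. Apply them to the step function equal to $g(s)$ on $(s-1,s]$. At every point of $(s-1,s)$, the larger of the two maximal functions is at least $g^*(s)$. Hence $\|g^*\|^2\le8\|g\|^2$. □

## 3 Proposed Algorithm

We first fix the problem class. After a translation, the given starting point is the origin.

**Assumption 3.1**

(a) $\mathcal J$ is maximal monotone.

(b) $\mathcal K$ is monotone and $\mathcal L$-Lipschitz continuous.

(c) Problem (1) has a solution $e$ with $\|e\|\le D$.

(d) $\mathbb E[q_i\mid\mathcal F_i]=\mathcal Kn_i$ and $\mathbb E[\|q_i-\mathcal Kn_i\|^2\mid\mathcal F_i]\le d$ almost surely.

Given $z\in\mathcal V$, $\lambda\in(0,\mathcal L]$ and an integer $N\ge1$, each of the following routines uses $N$ calls to approximate $\operatorname{Res}^{\mathcal J+\mathcal K}_{1/\lambda}(z)$.

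**Routine R (reflected).** Put $m_1=z$ and $\beta_i=3\mathcal L+\lambda(i-1)/2$. For $i=1,\dots,N$, obtain $q_i$ at $n_i=m_i$ and compute, with $q_0:=q_1$,

$$g_i=q_i+\frac{\beta_{i-1}}{\beta_i}(q_i-q_{i-1}),\qquad m_{i+1}=\operatorname{Res}^{\mathcal J}_{1/(\beta_i+\lambda)}\Big(\frac{\beta_im_i+\lambda z-g_i}{\beta_i+\lambda}\Big).$$

Return $m_{N+1}$.

**Routine I (inertial; only for $\mathcal J=0$ and $\mathcal K=\nabla f$ with $f$ convex).** Put $m_0=s_0=z$ and $\Gamma_i=i(i+1)/2$. For $i=1,\dots,N$, compute

$$n_i=\frac{\Gamma_{i-1}m_{i-1}+is_{i-1}}{\Gamma_i},\qquad s_i=z-\frac{\sum_{j\le i}jq_j}{4\mathcal L+\lambda\Gamma_i},\qquad m_i=\frac{\Gamma_{i-1}m_{i-1}+is_i}{\Gamma_i},$$

where $q_i$ is obtained at $n_i$. Return $m_N$.

We set $\alpha=1$ for Routine R and $\alpha=1/2$ for Routine I.

**Algorithm 3.2** Restarted Stochastic Splitting Algorithm.

Choose a routine, a point $z_0$, and integers $S\ge0$ and $B\ge1$.

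1. For $k=0,\dots,S$, let $z_{k+1}$ be the output of the routine with
$$z=z_k,\qquad \lambda=\lambda_k:=2^{k-S}\mathcal L,\qquad N=N_k:=B+\big\lceil24(k+1)2^{\alpha(S-k)}\big\rceil .$$
2. Let $\bar q$ be the average of $B$ new estimates at $z_{S+1}$. Return $y=\operatorname{Res}^{\mathcal J}_{1/\mathcal L}(z_{S+1}-\bar q/\mathcal L)$.

**Remark 3.1** The components of this algorithm are known. Routine R is a form of the method of [17] and of stochastic operator extrapolation [13]. Routine I is an accelerated stochastic method of the type in [8, 19]. The outer loop is an inexact proximal point method [20] with growing regularization, as in [1, 6, 7, 14], except that only the latest center is kept; compare the recentered method of [15]. We prove the upper bound in full to show that the lower bound is sharp, but our claim of novelty concerns the lower bound.

## 4 Convergence Analysis

We establish the rate of Algorithm 3.2 and then prove that it cannot be improved.

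### 4.1 Rate of Convergence

**Lemma 4.1** *Let Assumption 3.1 hold, let $0<\lambda\le\mathcal L$, and put $x=\operatorname{Res}^{\mathcal J+\mathcal K}_{1/\lambda}(z)$. The output $z^+$ of either routine satisfies*

$$\lambda^2\,\mathbb E\|z^+-x\|^2\le\frac{72}{N^2}\Big(\frac{\mathcal L}\lambda\Big)^{2\alpha}\lambda^2\|z-x\|^2+\frac{48d}N. \tag{3}$$

*Proof* *Routine R.* Put $a_i=m_i-x$, $\Delta_i=m_{i+1}-m_i$ and $h_i=q_i-q_{i-1}$. For the analysis, set $q_{N+1}=\mathcal Km_{N+1}$.

The operator $\mathcal A=\mathcal J+\lambda(\,\cdot-z)$ is $\lambda$-strongly monotone, and

$$-\beta_i\Delta_i-g_i\in\mathcal Am_{i+1},\qquad-\mathcal Kx\in\mathcal Ax .$$

Multiplying the resulting inequality by $2\beta_i$ and using (2), we get

$$\begin{aligned}\beta_i(\beta_i+2\lambda)\|a_{i+1}\|^2+\beta_i^2\|\Delta_i\|^2\le{}&\beta_i^2\|a_i\|^2+2\beta_i\langle h_{i+1},a_{i+1}\rangle-2\beta_{i-1}\langle h_i,a_i\rangle\\&-2\beta_{i-1}\langle h_i,\Delta_i\rangle-2\beta_i\langle q_{i+1}-\mathcal Kx,a_{i+1}\rangle .\end{aligned}$$

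The last inner product has nonnegative expectation, because $\mathcal K$ is monotone. We also have $\beta_{i+1}^2\le\beta_i(\beta_i+2\lambda)$ and

$$-2\beta_{i-1}\langle h_i,\Delta_i\rangle\le2\|h_i\|^2+\tfrac12\beta_i^2\|\Delta_i\|^2,$$

$$2\,\mathbb E\|h_{i+1}\|^2\le4\mathcal L^2\,\mathbb E\|\Delta_i\|^2+6d\le\tfrac12\beta_i^2\,\mathbb E\|\Delta_i\|^2+6d .$$

Thus $G_i=\beta_i^2\|a_i\|^2-2\beta_{i-1}\langle h_i,a_i\rangle+2\|h_i\|^2$ satisfies $\mathbb EG_{i+1}\le\mathbb EG_i+6d$. Since

$$G_1=9\mathcal L^2\|z-x\|^2,\qquad G_{N+1}\ge\tfrac12\beta_{N+1}^2\|a_{N+1}\|^2,\qquad\beta_{N+1}\ge\lambda N/2,$$

inequality (3) follows.

*Routine I.* Put $\Psi=f+\frac\lambda2\|\cdot-z\|^2$, $\xi_i=q_i-\nabla f(n_i)$ and $\Delta_i=s_i-s_{i-1}$. The point $s_i$ minimizes the $(4\mathcal L+\lambda\Gamma_i)$-strongly convex function

$$\psi_i(s)=2\mathcal L\|s-z\|^2+\sum_{j\le i}j\Big[f(n_j)+\langle q_j,s-n_j\rangle+\frac\lambda2\|s-z\|^2\Big].$$

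Since $m_i-n_i=i\Delta_i/\Gamma_i$, smoothness and convexity give

$$\Gamma_i\Psi(m_i)\le\Gamma_{i-1}\Psi(m_{i-1})+i\Big[f(n_i)+\langle\nabla f(n_i),s_i-n_i\rangle+\frac\lambda2\|s_i-z\|^2\Big]+\mathcal L\|\Delta_i\|^2 .$$

Hence $H_i=\Gamma_i\Psi(m_i)-\psi_i(s_i)$ satisfies $H_0=0$ and

$$H_i-H_{i-1}\le-\big(\mathcal L+\tfrac12\lambda\Gamma_{i-1}\big)\|\Delta_i\|^2-i\langle\xi_i,\Delta_i\rangle-i\langle\xi_i,s_{i-1}-n_i\rangle .$$

The last term has mean zero. Young's inequality therefore gives

$$\mathbb E[H_i-H_{i-1}]\le\frac{i^2d}{4\mathcal L+2\lambda\Gamma_{i-1}}\le\frac{2d}\lambda .$$

Moreover, $\mathbb E\psi_N(s_N)\le\mathbb E\psi_N(x)\le2\mathcal L\|z-x\|^2+\Gamma_N\Psi(x)$. By the strong convexity of $\Psi$,

$$\tfrac12\lambda\Gamma_N\,\mathbb E\|m_N-x\|^2\le2\mathcal L\|z-x\|^2+2dN/\lambda,$$

which implies (3). □

The next lemma shows that the errors of successive stages add in squares.

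**Lemma 4.2** *If $v\in(\mathcal J+\mathcal K)x$ and $v'=\lambda(z-x')\in(\mathcal J+\mathcal K)x'$ with $\lambda>0$, then*

$$\|v'\|^2\le\|v\|^2+\lambda^2\|z-x\|^2 .$$

*Proof* Monotonicity gives $\langle v'-v,\lambda(z-x)-v'\rangle\ge0$. By (2),

$$\|v'\|^2-\|v\|^2+\|v'-v\|^2\le2\lambda\langle v'-v,z-x\rangle\le\|v'-v\|^2+\lambda^2\|z-x\|^2 .\qquad□$$

**Theorem 4.3** *Under Assumption 3.1, Algorithm 3.2 makes at most $(S+2)B+300\cdot2^{\alpha S}$ calls, and*

$$\mathbb E\,r(y)^2\le66\cdot4^{-S}\mathcal L^2\|z_0-e\|^2+13000\,\frac{(S+1)d}B. \tag{4}$$

*Proof* The bound on the number of calls follows from $\sum_{k\ge0}(k+1)2^{-k/2}<12$.

For $k\le S$, put $x_k=\operatorname{Res}^{\mathcal J+\mathcal K}_{1/\lambda_k}(z_k)$, $v_k=\lambda_k(z_k-x_k)$ and $V_k=\mathbb E\|v_k\|^2$. Define also

$$V_{S+1}=V_S+4\mathcal L^2\,\mathbb E\|z_{S+1}-x_S\|^2 .$$

Since $\langle z_0-x_0,x_0-e\rangle\ge0$, we have $V_0\le\lambda_0^2\|z_0-e\|^2$. Apply Lemma 4.2, and then Lemma 4.1 conditionally on the earlier stages. For $0\le k\le S$ this gives

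$$V_{k+1}\le V_k+4\lambda_k^2\,\mathbb E\|z_{k+1}-x_k\|^2\le\Big(1+\frac1{2(k+1)^2}\Big)V_k+\frac{192d}B .$$

As $\exp(\pi^2/12)<3$, we obtain

$$V_{S+1}\le3\cdot4^{-S}\mathcal L^2\|z_0-e\|^2+576(S+1)d/B. \tag{5}$$

Now write $z=z_{S+1}$, $x=x_S$, $v=v_S$ and $\xi=\bar q-\mathcal Kz$, so that $\mathbb E\|\xi\|^2\le d/B$. Because $x=\operatorname{Res}^{\mathcal J}_{1/\mathcal L}(x+(v-\mathcal Kx)/\mathcal L)$, nonexpansiveness yields

$$\mathcal L\|y-x\|\le2\mathcal L\|z-x\|+\|v\|+\|\xi\| .$$

The vector $\mathcal L(z-y)-\bar q+\mathcal Ky$ belongs to $(\mathcal J+\mathcal K)y$. Therefore

$$r(y)\le2\mathcal L\|z-y\|+\|\xi\|\le6\mathcal L\|z-x\|+2\|v\|+3\|\xi\| .$$

By the Cauchy–Schwarz inequality, $\mathbb E\,r(y)^2\le22(V_{S+1}+d/B)$. Combining this with (5) proves (4). □

### 4.2 Lower Bound

Let $E_t=\{w\in\mathbb R^T:w_s=0\text{ for all }s>t\}$. The following definition is a quantitative form of the zero-chains of [2, 4].

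**Definition 4.4** A monotone map $F:\mathbb R^T\to\mathbb R^T$ is a *chain with parameters* $(\ell,\rho,\eta,\gamma)$ if it is $\ell$-Lipschitz continuous, has a zero of norm at most $\rho$, and satisfies

$$F(w)\in E_{t+1},\qquad|F_{t+1}(w)|\le\gamma,\qquad\|F(w)\|\ge\eta>0$$

whenever $0\le t<T$ and $w\in E_t$. We allow $\gamma=\infty$. The *condition number* of the chain is $\kappa=\ell\rho/\eta$.

We need a chain with bounded $\gamma/\eta$ whose length $T$ is of order $\log^2\kappa$.

**Lemma 4.5** *Let $M\ge2$ be a power of two and let $T=M^2$. There is a convex function $f:\mathbb R^T\to\mathbb R$ whose gradient is a chain with $\eta=1/9$, $\gamma=9$ and $\kappa\le\exp(11M)$.*

*Proof* **Step 1: construction.** Let $\mathcal D$ be the family of dyadic intervals

$$I=\{a+1,\dots,a+m\}\subset\{1,\dots,T\},\qquad m\in\{1,2,4,\dots,M\},\quad m\mid a .$$

Let $\hat I=\{a-m+1,\dots,a+m\}$ be the interval obtained by doubling $I$ to the left. We use the convention $w_s=1$ for $s\le0$. Define

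$$c_I=\begin{cases}1,&|I|=1,\\ \sqrt{|I|/M},&|I|\ge2,\end{cases}\qquad\qquad\delta=\frac{24^{-2M}}{T+2}.$$

Let $\phi(u)=\max_{0\le b\le1}(bu-\delta b^2/2)$. This function is convex, $\phi'(u)$ is the projection of $u/\delta$ onto $[0,1]$, and

$$\max\{0,u-\delta\}\le\phi(u)\le\max\{0,u\} .$$

For $I\in\mathcal D$ and $s\in\hat I$ with $s\ge1$, put

$$a_I(w)=\frac1{6|\hat I|}\sum_{j\in\hat I}\phi(w_j),\qquad z_{I,s}(w)=a_I(w)-w_s-s\delta .$$

Let $Y_I$ be the set of nonnegative vectors that are supported on $\hat I\cap\{1,\dots,T\}$ and whose entries sum to at most $1$. We define

$$f_I(w)=\max_{y\in Y_I}\Big\{\sum_sy_sz_{I,s}(w)-\frac\delta2\|y\|^2\Big\},\qquad f=\sum_{I\in\mathcal D}c_If_I. \tag{6}$$

Thus $f_I$ penalizes a coordinate that falls well below the average over the window $\hat I$. The offsets $s\delta$ break ties in favor of earlier coordinates, a classical device [9, 18]. Each $z_{I,s}$ is convex and $y\ge0$, so $f$ is convex.

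The maximizer $y^I=y^I(w)$ in (6) is the projection of $z_I/\delta$ onto $Y_I$. Put $\pi_I=\sum_sy^I_s\in[0,1]$. The optimality conditions provide a number $\vartheta_I\ge0$, equal to zero if $\pi_I<1$, such that

$$\delta y^I_s=\max\{0,z_{I,s}-\vartheta_I\}. \tag{7}$$

By the chain rule,

$$\nabla f_I=\pi_I\nabla a_I-y^I. \tag{8}$$

**Step 2: smoothness and a minimizer.** We have $\|\nabla a_I\|\le1/(6|\hat I|^{1/2})$. Hence $z_I$ is $2$-Lipschitz, $y^I$ is $(2/\delta)$-Lipschitz, and $\pi_I$ is $(2|\hat I|^{1/2}/\delta)$-Lipschitz. Also, $\nabla a_I$ is $1/(12\delta)$-Lipschitz. By (8), $\nabla f_I$ is $(3/\delta)$-Lipschitz. Since $|\mathcal D|\le2T$ and $c_I\le1$, we may take $\ell=6T/\delta$.

At $w=(1,\dots,1)$ every $z_{I,s}$ is negative, so $\nabla f(w)=0$. We may therefore take $\rho=M$. With $\eta=1/9$, which is justified in Step 5, this gives

$$\kappa=54M^3(M^2+2)24^{2M}\le\exp(11M).$$

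**Step 3: one new coordinate at a time.** Let $w\in E_t$ with $t<T$. Since $\phi'(0)=0$, formula (8) gives

$$\partial_sf(w)=-\sum_Ic_Iy^I_s\qquad\text{for } s>t .$$

Let $s\ge t+2$ and $s\in\hat I$. There are two cases.

- If $t+1\in\hat I$, then (7) gives $z_{I,s}\le z_{I,t+1}-\delta\le\vartheta_I$.
- If $t+1\notin\hat I$, then $\hat I\subset\{t+2,\dots,T\}$, so $a_I=0$ and $z_{I,s}<0$.

In both cases $y^I_s=0$. Hence $\nabla f(w)\in E_{t+1}$.

The index $t+1$ lies in at most two windows of each length. Consequently,

$$|\partial_{t+1}f(w)|\le2\Big(1+\sum_{k\ge0}2^{-k/2}\Big)<9 .$$

**Step 4: the windows cannot cancel one another.** Fix any $w\in\mathbb R^T$, and define two nonnegative elements of $\ell^2(\mathbb Z)$ by

$$P=\sum_Ic_Iy^I,\qquad Q=\sum_I\frac{c_I\pi_I}{|\hat I|}\mathbf 1_{\hat I}.$$

By (8), $\partial_sf(w)=\phi'(w_s)Q(s)/6-P(s)$ for $1\le s\le T$. As $P$ is supported on these indices,

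$$\|\nabla f(w)\|\ge\|P\|-\|Q\|/6 .$$

The average of $Q$ over $\hat I$ is at most $Q^*(s)$ for every $s\in\hat I$. Lemma 2.1 therefore gives

$$\|Q\|^2=\sum_Ic_I\pi_I\frac1{|\hat I|}\sum_{j\in\hat I}Q(j)\le\sum_Ic_I\sum_sy^I_sQ^*(s)=\langle P,Q^*\rangle\le3\|P\|\|Q\| .$$

Thus $\|P\|\ge\|Q\|/3$, and so $\|Q\|\le6\|\nabla f(w)\|$. The summands of $Q$ are nonnegative, so their squared norms add up to at most $\|Q\|^2$. Since $|\hat I|=2|I|$, we obtain

$$\sum_{I\in\mathcal D}\frac{c_I^2\pi_I^2}{|I|}\le72\|\nabla f(w)\|^2. \tag{9}$$

**Step 5: a small gradient forces $w_T>0$.** Suppose that $\|\nabla f(w)\|<1/9$, so that the sum in (9) is less than $1$. Call $I$ *saturated* if $\pi_I=1$. A saturated singleton contributes $1$ to that sum, and any other saturated interval contributes $1/M$. Hence no singleton is saturated, and there are fewer than $M$ saturated intervals.

Start with the $M$ dyadic intervals of length $M$, and repeatedly replace a saturated interval by its two halves. The process ends with a partition of $\{1,\dots,T\}$ into consecutive unsaturated intervals $I_1,\dots,I_k$, where $k<2M$.

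We claim that $w_s\ge24^{-j}$ for all $s\le\max I_j$. With $\max I_0:=0$, the claim holds for $j=0$ by our convention. Assume that it holds for $j-1$. The left half of $\hat I_j$ precedes $I_j$, and $\phi\ge0$, so

$$a_{I_j}(w)\ge\frac{24^{1-j}-\delta}{12}\ge2\cdot24^{-j}-\delta .$$

Since $I_j$ is unsaturated, (7) gives $z_{I_j,s}\le\delta$. For $s\in I_j$, it follows that

$$w_s\ge a_{I_j}(w)-(T+1)\delta\ge2\cdot24^{-j}-24^{-2M}\ge24^{-j}.$$

This proves the claim, and in particular $w_T>0$. Therefore $\|\nabla f(w)\|\ge1/9$ on $E_{T-1}$. □

We next turn a chain into a lower bound for arbitrary methods. Concealing the next coordinate behind a Bernoulli variable is an idea of Arjevani et al. [2]. To deal with unbounded queries, we use a cutoff that preserves monotonicity and convexity.

**Lemma 4.6** *There is an absolute constant $C_1$ with the following property. Let $F$ be a chain on $\mathbb R^T$ with parameters $(\ell,\rho,\eta,\gamma)$, let $d>0$, and let*

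$$N\le\frac T4\max\Big\{1,\frac d{2\gamma^2}\Big\}.$$

*Suppose that $\dim\mathcal V$ exceeds a finite threshold depending only on these numbers. Then, for every method with $N$ calls, there are an operator $\mathcal K$ and an oracle satisfying Assumption 3.1(d) such that:*

(i) *$\mathcal K$ is monotone and $C_1\ell$-Lipschitz continuous, and has a zero of norm at most $\rho$;*

(ii) *$\mathcal K$ is the gradient of a convex function if $F$ is;*

(iii) *$\mathcal Kx$ is a positive multiple of $x$ whenever $\|x\|\ge6\rho$;*

(iv) *$\mathbb P(\|\mathcal Ky\|\ge\eta/2)\ge1/2$.*

*Each reply is a fixed function of the query and of a fresh, identically distributed sample.*

*Proof* **Step 1: the operator.** Take an orthonormal family $\{b_{j,l}:1\le j\le T,\ 1\le l\le\nu\}$, with $\nu$ to be chosen below. Let $u_j=b_{j,l_j}$, where $l_1,\dots,l_T$ are independent and uniform on $\{1,\dots,\nu\}$. Define $Uw=\sum_jw_ju_j$.

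Let $w^*$ be a zero of $F$ with $\|w^*\|\le\rho$. If $F=\nabla f$, put $g=f-f(w^*)$. Otherwise put $g=0$. On the ball of radius $6\rho$ we have $\|F\|\le7\ell\rho$, $\|\nabla g\|\le7\ell\rho$ and $|g|\le25\ell\rho^2$.

Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,16]$ and $0$ on $[36,\infty)$. Put $\chi(x)=\chi_0(\|x\|^2/\rho^2)$ and

$$\Phi(x,w)=\chi(x)UF(w)+g(w)\nabla\chi(x).$$

The function $\Phi$ vanishes for $\|x\|\ge6\rho$. By the preceding bounds, there is an absolute constant $C_0\ge1$ such that $x\mapsto\Phi(x,U^*x)$ is $C_0\ell$-Lipschitz on $\mathcal V$, and each $\Phi(x,\cdot)$ is $C_0\ell$-Lipschitz on the ball of radius $6\rho$.

Let $\Pi$ be the projection onto the ball of radius $2\rho$ in $\mathcal V$, and define

$$\mathcal Kx=\Phi(x,U^*x)+2C_0\ell(x-\Pi x).$$

Then $\mathcal K$ is $3C_0\ell$-Lipschitz, $\mathcal K(Uw^*)=0$, and (iii) holds.

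On the ball $\|x\|\le4\rho$, both summands of $\mathcal K$ are monotone. On the set $\|x\|\ge4\rho$, the map $\Pi$ is $\frac12$-Lipschitz, so the second summand is $C_0\ell$-strongly monotone and compensates for the first. Every segment splits into at most three pieces, each contained in one of these sets. Adding the inequalities along the segment shows that $\mathcal K$ is monotone. This proves (i) with $C_1=3C_0$.

If $F=\nabla f$, then $\mathcal K$ is the gradient of $\chi(x)g(U^*x)+C_0\ell\|x-\Pi x\|^2$. This function is convex because $\mathcal K$ is monotone, which proves (ii).

**Step 2: the size of $\mathcal Kx$.** If $\|x\|\ge4\rho$, then $x$ is within distance $2\rho$ of the set where $\chi$ and $\nabla\chi$ vanish. Hence $\|\Phi(x,U^*x)\|\le2C_0\ell\rho$, and

$$\|\mathcal Kx\|\ge2C_0\ell\rho\ge\|F(0)\|\ge\eta. \tag{10}$$

If $\|x\|\le4\rho$, write $\mathcal Kx=a+b$ with $a=UF(U^*x)$. Here $b$ is a nonnegative multiple of $x$, and $b=0$ unless $\|x\|>2\rho$. Monotonicity of $F$ gives $\langle a,x\rangle\ge\langle a,Uw^*\rangle\ge-\rho\|a\|$. Thus $\langle a,b\rangle\ge-\frac12\|a\|\|b\|$, and

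$$\|\mathcal Kx\|\ge\frac{\sqrt3}2\|F(U^*x)\|. \tag{11}$$

**Step 3: the oracle.** Set $p=\min\{1,2\gamma^2/d\}$ and $p'=1/(8N+8)$. Choose $\tau>0$ so that

$$\ell\sqrt T\,\tau\le\eta/3,\qquad C_0^2\ell^2T\tau^2\le p'd/2 .$$

For a query $x$, let $w=U^*x$. Let $t=t(x)$ be the largest index with $|w_t|>\tau$, or $0$ if there is none. Let $\bar w$ be the projection of $w$ onto $E_t$. The chain property gives $\mathcal Kx=A+A'+A''$, where

$$\begin{aligned}A&=\chi(x)\sum_{j\le t}F_j(\bar w)u_j+g(\bar w)\nabla\chi(x)+2C_0\ell(x-\Pi x),\\ A'&=\chi(x)F_{t+1}(\bar w)u_{t+1}\qquad(A'=0\text{ if }t=T),\\ A''&=\Phi(x,w)-\Phi(x,\bar w).\end{aligned}$$

We have $\|A'\|\le\gamma$ and $\|A''\|\le C_0\ell\sqrt T\,\tau$. At call $i$, the oracle returns

$$q_i=A+\frac{\zeta_i}pA'+\frac{\zeta_i'}{p'}A'',$$

where all $\zeta_i$ and $\zeta_i'$ are independent Bernoulli variables with means $p$ and $p'$. This estimate is unbiased, and its variance is at most

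$$\frac{1-p}p\|A'\|^2+\frac{\|A''\|^2}{p'}\le d .$$

**Step 4: the progress of a method.** Put $t_i=\sum_{j<i}\zeta_j$. By Markov's inequality and a union bound, the event

$$\mathcal E=\{t_{N+1}<T,\ \zeta_1'=\dots=\zeta_N'=0\}$$

has probability at least $1-Np/T-Np'\ge5/8$. Fix the method's seed and values of the Bernoulli variables in $\mathcal E$. Regard the output as a query $n_{N+1}$.

Consider an auxiliary run in which the $i$th reply is $A+\zeta_iA'/p$, computed after replacing $w_j$ by zero for all $j>t_i$. This reply depends only on the query and on $u_1,\dots,u_{t_{i+1}}$. By induction, the $i$th auxiliary query $\tilde n_i$ depends only on $u_1,\dots,u_{t_i}$.

For $j>t_i$, independence and Bessel's inequality now give

$$\mathbb P\big(\|\tilde n_i\|\le6\rho,\ |\langle\tilde n_i,u_j\rangle|>\tau\big)\le\frac{36\rho^2}{\tau^2\nu}.$$

Choose $\nu\ge288(N+1)T\rho^2/\tau^2$. Then the union of these events, over $i\le N+1$ and $j>t_i$, has probability at most $1/8$.

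Outside this union, the true and auxiliary runs coincide. Indeed, for a query of norm at most $6\rho$, both runs compute the same $t$ and $\bar w$. For any other query, the reply does not depend on $U$.

With total probability at least $1/2$, we therefore have $\|y\|>6\rho$ or $t(y)<T$. In the latter case,

$$\|F(U^*y)\|\ge\eta-\ell\sqrt T\,\tau\ge2\eta/3 .$$

In either case, (10) and (11) give $\|\mathcal Ky\|\ge\eta/2$. The probability is an average over finitely many choices of $U$, so at least one choice satisfies (iv). □

**Theorem 4.7** *There are absolute constants $c>0$ and $\Lambda_0\ge12$ with the following property. Let $\mathcal L,D,d,\varepsilon>0$ satisfy $\Lambda=\mathcal LD/\varepsilon\ge\Lambda_0$, and let $\dim\mathcal V$ exceed a finite threshold depending on these numbers. For every method with*

$$N\le c\Big(\sqrt\Lambda+\frac d{\varepsilon^2}\log^2\Lambda\Big)$$

*calls, there is an instance of Assumption 3.1, with $\mathcal J=0$ and $\mathcal K$ the gradient of a convex function, on which*

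$$\mathbb P\big(r(y)\ge3\varepsilon\big)\ge1/2 .$$

*If $\mathcal K$ is not required to be a gradient, then $\sqrt\Lambda$ may be replaced by $\Lambda$. In both cases, $\mathcal Kx$ is a positive multiple of $x$ for $\|x\|\ge6D$.*

*Proof* Let $F$ be a chain with $\kappa\le\Lambda/(6C_1)$. The map $w\mapsto(6\varepsilon/\eta)F(\rho w/D)$ is a chain with parameters

$$\big(6\varepsilon\kappa/D,\ D,\ 6\varepsilon,\ 6\varepsilon\gamma/\eta\big).$$

Lemma 4.6 therefore gives an instance of the required kind whenever

$$N\le\frac T4\max\Big\{1,\frac{d\,\eta^2}{72\,\varepsilon^2\gamma^2}\Big\}. \tag{12}$$

First use Lemma 4.5, with $M$ the largest power of two such that $\exp(11M)\le\Lambda/(6C_1)$. If $\Lambda_0$ is large, then $M\ge\max\{2,(\log\Lambda)/44\}$. Since $T=M^2$ and $\gamma/\eta=81$, condition (12) covers all $N$ up to a constant multiple of $d\varepsilon^{-2}\log^2\Lambda$.

The other terms come from two classical chains (compare [18, 19]). In both we put $w_0=1$, $\gamma=\infty$ and $\rho=\sqrt T$, and $(1,\dots,1)$ is a zero.

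- Let $F_j(w)=w_j-w_{j-1}$. This map is monotone with $\ell=2$. On $E_{T-1}$ its coordinates sum to $-1$, so we may take $\eta=T^{-1/2}$ and $\kappa=2T$.
- Let $F$ be the gradient of $\frac12\sum_{j=1}^T(w_j-w_{j-1})^2$, so that $\ell=4$. The differences $w_j-w_{j-1}=\sum_{l\ge j}F_l(w)$ sum to $-1$ on $E_{T-1}$. We may therefore take $\eta=T^{-3/2}$ and $\kappa=4T^2$.

By (12), these chains cover all $N$ up to constant multiples of $\Lambda$ and $\sqrt\Lambda$, respectively. Choosing the chain that corresponds to the larger term completes the proof. □

### 4.3 Optimal Complexity

Fix $\mathcal L,D,d>0$. For given $\mathcal V$ and $\mathcal J$, consider the infimum, over methods with $N$ calls, of the worst value of $\mathbb E\,r(y)^2$ under Assumption 3.1. Let $\mathsf R_N$ be the supremum of this quantity over $\mathcal V$ and $\mathcal J$.

Let $\mathsf N(\varepsilon)$ be the least $N$ with $\mathsf R_N\le\varepsilon^2$. Define $\mathsf N_{\rm cvx}(\varepsilon)$ in the same way for $\mathcal J=0$ and gradients of convex functions, and $\mathsf N_\mu(\varepsilon)$ for $\mu$-strongly monotone $\mathcal J$.

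**Theorem 4.8** *Let $\mathcal L,D,d>0$.*

(i) *If $\Lambda=\mathcal LD/\varepsilon\ge\Lambda_0$, then*

$$\mathsf N(\varepsilon)\asymp\Lambda+\frac d{\varepsilon^2}\log^2\Lambda,\qquad\mathsf N_{\rm cvx}(\varepsilon)\asymp\sqrt\Lambda+\frac d{\varepsilon^2}\log^2\Lambda .$$

(ii) *For all sufficiently large $N$, we have $\mathsf R_N\asymp d\log^2(N)/N$. The upper bound is attained by a method that uses neither $D$ nor $d$.*

(iii) *If $0<\mu\le\mathcal L/(12\Lambda_0)$, then $\mathsf N_\mu(\varepsilon)\asymp d\varepsilon^{-2}\log^2(\mathcal L/\mu)$ for all sufficiently small $\varepsilon$.*

*Proof* (i) The lower bounds follow from Theorem 4.7. For the upper bounds, apply Theorem 4.3 with $z_0=0$ and

$$S=\lceil\log_2(12\Lambda)\rceil,\qquad B=\lceil26000(S+1)d/\varepsilon^2\rceil,$$

using Routine R and Routine I, respectively.

(ii) For $N\ge600$, use Routine R with $z_0=0$, $S=\lfloor\log_2(N/600)\rfloor$ and $B=\lfloor N/(2S+4)\rfloor$. This requires at most $N$ calls, and (4) gives

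$$\mathbb E\,r(y)^2\le C\Big(\frac{\mathcal L^2D^2}{N^2}+\frac{d\log^2N}N\Big) \tag{13}$$

with an absolute constant $C$. For the converse, put $\varepsilon^2=(c/9)\,d\log^2(N)/N$. For large $N$ we have $\log\Lambda\ge\frac13\log N$, so Theorem 4.7 applies and gives $\mathsf R_N\ge\varepsilon^2$.

(iii) Run Routine R with $z=0$, $\lambda=\mu$, and the maximal monotone operator $\mathcal J-\mu I$ in place of $\mathcal J$. The point $x$ in Lemma 4.1 is then $e$. Hence $\mathcal O(\Lambda+d/\varepsilon^2)$ calls produce a point $z_0$ with $\mathbb E\|z_0-e\|^2\le\varepsilon^2/\mu^2$.

By (4), a further $\mathcal O(\mathcal L/\mu+d\varepsilon^{-2}\log^2(\mathcal L/\mu))$ calls give $\mathbb E\,r(y)^2\le\varepsilon^2$. For small $\varepsilon$, the last term dominates the total.

For the lower bound, take $\mathcal J=\mu I$ and apply Theorem 4.7 with $D'=\varepsilon/(12\mu)\le D$ in place of $D$. The corresponding ratio is $\mathcal L/(12\mu)$. Let $x^*$ be a zero of $\mathcal K$ with $\|x^*\|\le D'$. The solution $e$ of (1) satisfies $\langle e,e-x^*\rangle\le0$, so $\|e\|\le D$.

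If $\|y\|\le6D'$, then $r(y)\ge\|\mathcal Ky\|-\varepsilon/2$. Otherwise $\mathcal Ky$ is a positive multiple of $y$, and $r(y)\ge\|\mathcal Ky\|$. Thus $r(y)\ge5\varepsilon/2$ with probability at least $1/2$. □

**Remark 4.1** If $\mathcal J+\mathcal K$ is $\mu$-strongly monotone, dividing (13) by $\mu^2$ bounds $\mathbb E\|y-e\|^2$, with parameters that depend only on $\mathcal L$ and $N$. Our lower bound concerns the residual and makes no claim about this distance.

The rate $\mathcal O(\log(i)/i)$ in [11, Theorem 4.4] needs a restriction on $\mu$. Take $\mathcal J=\mu I$, $\mathcal K=0$ and $m_1\ne0$, with no noise and no inertia. The steps $\sigma_i=1/(2\mathcal L(1+\sqrt2)(i+1))$ prescribed there give $m_{i+1}=m_i/(1+\mu\sigma_i)$. Then $\|m_i\|^2$ has exact order $i^{-\mu/((1+\sqrt2)\mathcal L)}$, which is slower than $\log(i)/i$ when $\mu<(1+\sqrt2)\mathcal L$.

## 5 Applications to Traffic Network Problems

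Consider a network with fixed demands. Let $X$ be the product of simplices consisting of the feasible route flows. A simulation at a flow $h$ returns a random vector $C(h,\xi)$ of route costs. Wardrop equilibria for the mean costs are the solutions of (1) with $\mathcal J=N_X$, the normal cone operator, and $\mathcal Kh=\mathbb E\,C(h,\xi)$.

For $h\in X$, the residual $r(h)$ is the least norm of a vector of route tolls and subsidies that makes $h$ an exact equilibrium. In particular, the mean cost of a used route exceeds that of any other route for the same origin-destination pair by at most $\sqrt2\,r(h)$.

**Example 5.1** *Random capacities.* As in [11, Example 5.2], let link $a$ with flow $x_a$ have travel time

$$t_a^0\big(1+0.15(x_a/c_a(\xi))^4\big),$$

and let route costs be sums of link times. Assume that $t_a^0\ge0$ and $\mathbb E\,c_a(\xi)^{-8}<\infty$. On $X$, the mean cost is then monotone and Lipschitz continuous, and the variance is bounded.

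With Routine R and $z_0\in X$, Algorithm 3.2 queries only feasible flows. The points $x_k$ in the proof of Theorem 4.3 exist because $X$ is compact and convex and $\mathcal K$ is continuous. All other steps of that proof use the assumptions only on $X$. Hence (13) holds with $D=\operatorname{diam}X$. After $N$ independent simulations, the largest excess mean cost of a used route has mean square $\mathcal O(\log^2(N)/N)$.

**Example 5.2** *Parallel links with interacting costs.* Consider one origin-destination pair joined by $n+1$ parallel links, where $n$ is large. Let $\mathcal V=\mathbf 1^\perp\subset\mathbb R^{n+1}$, with orthogonal projection $P_{\mathcal V}$. Choose the demand so large that $X$ contains the ball of radius $7D$ in $h_0+\mathcal V$ around the uniform flow $h_0$.

For a gradient operator $\mathcal K$ from Theorem 4.7, use the mean costs $c_0\mathbf 1+\mathcal K(P_{\mathcal V}h)$ and the corresponding oracle. These costs are $\mathcal L$-Lipschitz continuous and have a convex potential, and there is an equilibrium within distance $D$ of $h_0$. For large $c_0$, all sampled costs are positive on $X$.

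Let $h=h_0+x\in X$ and $v\in N_X(h)$. If $\|x\|<7D$, then $P_{\mathcal V}v=0$. Otherwise $\mathcal Kx$ is a positive multiple of $x$ and $\langle v,x\rangle\ge0$. In both cases $\|\mathcal Kx+P_{\mathcal V}v\|\ge\|\mathcal Kx\|$, so the residual of $h$ is at least $\|\mathcal Kx\|$.

For $\Lambda\ge\Lambda_0$, every method therefore needs more than $c\,d\varepsilon^{-2}\log^2\Lambda$ simulations to guarantee a root-mean-square residual $\varepsilon$ on these networks. This example uses interactions between links, and it gives no lower bound for the separable costs of Example 5.1.

## 6 Conclusion

Under bounded-variance noise and in unrestricted dimension, the optimal mean-square residual for Lipschitz monotone inclusions is of order $d\log^2(N)/N$. The same noise term is unavoidable for smooth convex minimization. Restarted reflected splitting attains it with one estimate and one resolvent per inner iteration.

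The lower bound uses high dimension and an oracle with rare, large errors that depend discontinuously on the query. It does not determine the sharp logarithmic factor in a fixed dimension or under sub-Gaussian noise.
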